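# Real Gaussian Sparse Phase Retrieval near Half Sampling: Exact Recovery at Sparsity $n^{5/6-o(1)}$ and a Square-Root Lower Bound for the Phase Transition Curve

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the recovery of a fixed $s$-sparse vector in $\mathbb R^n$ from $m=(1+\varepsilon)n/2$ noiseless Gaussian magnitudes. We construct a polynomial-time initialization for the Heavy-Ball-Based Hard Thresholding Pursuit (SPR-HBHTP), run with a stepsize near one and small momentum. Put $\varepsilon_*=n^{-1/3}\log^5n$. With probability $1-O(n^{-1/2})$, recovery is exact if $\varepsilon_*\le\varepsilon\le1$ and $s\le cn\sqrt\varepsilon$, or if $-1/2\le\varepsilon<\varepsilon_*$ and $s\le\sqrt n/(\max\{|\varepsilon|,\varepsilon_*\}\log^3n)$. The nonzero entries are arbitrary. In particular, $n/2$ measurements suffice for sparsity $n^{5/6}/\log^8n$, far beyond the usual limit of order $\sqrt n$. For fixed $\varepsilon<0$, we prove a low-degree lower bound, which is evidence that this limit cannot be improved polynomially. We do not prove that the exponents near $\varepsilon=0$ are optimal.

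**Keywords:** sparse phase retrieval; phase transition; Hard Thresholding Pursuit; spectral initialization; low-degree polynomials

**MSC:** 90C26; 94A12; 60B20

## 1. Introduction

Real sparse phase retrieval asks for a vector $x\in\mathbb R^n$, up to sign, given

$$y_i=|\langle a_i,x\rangle|,\quad i=1,\dots,m,\qquad \|x\|_0\le s. \tag{1}$$

Throughout, $x\neq0$ is fixed and the $a_i$ are independent standard Gaussian vectors.

Li, Zhou, Sun and Tang [1] obtained SPR-HBHTP by adding momentum to the pursuit method of Cai, Li, Lu and You [2]. They compare algorithms through phase transition curves in the plane of $\delta=m/n$ and $\rho=s/m$, which treat $s$ and $m$ as proportional to $n$. Their guarantee, however, uses an initialization [3] that needs $m\ge Cs^2\log n$, so it covers no fixed point of that plane as $n\to\infty$. We ask where a nonzero curve can exist, and what happens at the point where it leaves the axis.

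A quadratic dependence on $s$ also occurs for convex relaxation [4]. Better bounds hold for signals with dominant entries [5,6]. Lattice methods apply when the entries come from a known discrete set [7], or when $m>n$ [8].

The closest work is that of Barbier, Krzakala, Macris, Miolane and Zdeborová [9]. From the state evolution of message passing for a random signal, they found that the algorithmic threshold tends to $\delta=1/2$ as $s/n\to0$. Mondelli and Montanari [10] proved that a spectral estimator correlates with the signal for every fixed $\delta>1/2$. Message passing in the proportional regime is analyzed rigorously in [11,12]. Thresholding the estimator of [10] and applying [2] recovers *some* linear sparsity for each fixed $\delta>1/2$, and we regard that fact as essentially known. To our knowledge, no earlier guarantee for general signals goes polynomially beyond $s=\sqrt n$ when $m\le n/2$.

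Our main contribution is Theorem 1. With $m=(1+\varepsilon)n/2$ and $\varepsilon_*=n^{-1/3}\log^5n$, it gives exact recovery in the following ranges.

| Measurements | Sparsity recovered |
|---|---|
| $-1/2\le\varepsilon\le-\varepsilon_*$ | $\sqrt n/(\lvert\varepsilon\rvert\log^3n)$ |
| $\lvert\varepsilon\rvert<\varepsilon_*$ | $n^{5/6}/\log^8n$ |
| $\varepsilon_*\le\varepsilon\le1$ | $cn\sqrt\varepsilon$ |

Thus the phase transition curve rises at least as fast as $c\sqrt{2\delta-1}$. The theorem concerns the iteration of [1] with a new initialization, a stepsize in $[0.9,1.1]$ and momentum at most $0.2$. For fixed $\delta<1/2$, Theorem 2 rules out detection by polynomials of degree up to a constant multiple of $s^2/n$. It complements the bound of Arpino and Venkataramanan [13], which treats $s=o(\sqrt n)$.

Several ingredients come from earlier work. Our matrix linearizes the optimal spectral matrix of [10,14]. We analyze it by the random characteristics of von Soosten and Warzel [15], down to the critical scale $n^{-1/3}$ familiar from spiked models [16]. Reweighting by leverage scores is due to Hopkins, Schramm, Shi and Steurer [17]; see also [18]. Alternating linear filters with divergence-free nonlinearities is the principle of [19,20].

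Section 2 describes the algorithm, and Section 3 proves the recovery theorem. Section 4 treats the phase transition, and Section 5 concludes.

## 2. Preliminary and Algorithms

### 2.1. Notations

Let $A$ have rows $a_i^T$, and put

$$\varepsilon=\frac{2m}{n}-1,\qquad \nu=\frac sn,\qquad L=\log n,\qquad \varepsilon_*=n^{-1/3}L^5 .$$

We assume $n/4\le m\le n$. The vector $v_I$ agrees with $v$ on $I$ and vanishes elsewhere, and $x_{\min}$ is the smallest nonzero $|x_i|$. The operator $H_s$ retains $s$ entries of largest modulus. For $s$-sparse $z$ it satisfies

$$\|H_s(u)-z\|\le2\max_{|S|\le2s}\|(u-z)_S\|. \tag{2}$$

Unlabelled norms are Euclidean or spectral. The letters $c,C$ denote positive absolute constants, and $n$ is large. "With high probability" (w.h.p.) means with probability at least $1-Cn^{-5}$. The exponent can be increased by changing constants, which permits polynomially many union bounds.

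### 2.2. New Algorithm

Set $\phi^2=m^{-1}\sum_iy_i^2$, $d_i=y_i^2/\phi^2-1$ and $N=n-1$. Define the symmetric matrix

$$\mathcal H=\begin{pmatrix}-I_n&A^T/\sqrt N\\ A/\sqrt N&-I_m-\operatorname{diag}(1/d_i)\end{pmatrix}.$$

For $K\le n$, take the eigenvectors of $\mathcal H$ whose eigenvalues have modulus strictly below the $(K+1)$-st smallest modulus. Let $U_K\subset\mathbb R^n$ be the span of their first $n$ coordinates, enlarged to dimension $K$ by auxiliary vectors if necessary. All auxiliary vectors are independent standard Gaussians.

For $I\subset\{1,\dots,n\}$, define

$$f_I(v)=\Big(\frac1{|I|}\sum_{i\in I}\cos u_i\Big)u-\sin u,\qquad u=\sqrt{|I|}\,v_I,$$

where the sine acts entrywise. Finally, let $\chi_i=\min\{y_i/\phi,1\}$, let $\bar\chi$ be their average, and put $W=m^{-1}\sum_i(\chi_i-\bar\chi)a_ia_i^T$.

The absolute constants $\varepsilon_0$ (small) and $C_1$ (large) are fixed in Section 3.

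---

**Algorithm 1** SPR-HBHTP with a multiscale spectral initialization.

**Input:** $A$, $y$, $s$, and parameters $|\alpha-1|\le0.1$, $0\le\beta\le0.2$.

**Scales:** If $\varepsilon>\varepsilon_0$, first discard measurements so that $\varepsilon_0/2\le\varepsilon\le\varepsilon_0$. Put $\gamma_t=2^t\max\{|\varepsilon|,\varepsilon_*\}$, and let $T\ge0$ be the first index with $\gamma_T\ge\sqrt\nu$. Let $K_t$ be the least even integer at least $C_1n\gamma_t^3$. If $\varepsilon\ge\varepsilon_*$, replace $K_0$ by the least even integer at least $L^4$. Let $P_t$ be the orthogonal projector onto $U_{K_t}$.

**Initialization:** Start a list with $e_1,\dots,e_n$. If all $K_t\le n$, perform the following steps $\lceil\log_2n\rceil$ times, abandoning any trial that would normalize a zero vector.

1. Form disjoint blocks $I_0,\dots,I_{T+1}$ by placing each index independently in $I_t$ with probability $p_t=1/(2(t+1)^2)$. Some indices remain unused.
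2. Let $P'$ project onto the span of the images under $P_0$ of $K_0/2$ auxiliary vectors, and put $P''=P_0-P'$. Let $D$ be diagonal, with $D_{ii}=P'_{ii}-K_0/(2n)$ on $I_0$ and zero elsewhere.
3. Let $v^0$ be a unit top eigenvector of the compression of $D$ to the range of $P''$. Select it by projecting an auxiliary vector onto the top eigenspace.
4. For $t=1,\dots,T$, let $v^t$ be the normalization of $P_tf_{I_t}(v^{t-1})$.
5. Add the normalization of $H_s((v^T)_{I_{T+1}})$ to the list.

**Repeat:** For every listed $u$, set $x^0=x^1=\phi H_s(Wu)/\|H_s(Wu)\|$. Advance all these runs together by

$$y^{k+1}=y\odot\operatorname{sgn}(Ax^k),\qquad u^k=x^k+\frac\alpha mA^T(y^{k+1}-Ax^k)+\beta(x^k-x^{k-1}),$$

$$x^{k+1}=\arg\min\{\|Az-y^{k+1}\|:\operatorname{supp}z\subset S^{k+1}\},$$

where $\odot$ is the entrywise product and $S^{k+1}$ indexes $s$ largest entries of $|u^k|$.

**Output:** the first iterate with $|Ax^k|=y$.

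---

The idea is as follows. The space $U_{K_t}$ has dimension only $O(n\gamma_t^3)$, yet it contains a fraction at least $c\gamma_t$ of the energy of $x$. Steps 2 and 3 use sparsity to locate $P_0x$, and Step 4 passes from $P_{t-1}x$ to $P_tx$. Each nonlinear operation uses a new block of coordinates. This preserves an exact rotational symmetry for the next step, so all measurements can be reused.

## 3. Convergence Analysis

By homogeneity we assume $\|x\|=1$, and we write $g_i=\langle a_i,x\rangle$.

Let $\Gamma$ be the group of orthogonal maps fixing $x$. Let $\Gamma_I$ be the subgroup that also fixes every $e_j$ with $j\notin I$. Condition on the blocks. Applying $O\in\Gamma$ to all sensing and auxiliary vectors preserves $y$ and their joint law, and it conjugates $P_t,P',P''$ by $O$. These projectors therefore have a $\Gamma$-invariant joint law.

If $O\in\Gamma_{I_t}$ with $t\ge1$, then $D$ is unchanged and commutes with $O$, so $v^0$ becomes $Ov^0$. Inductively, $v^j$ becomes $Ov^j$ for $j<t$. Hence $v^{t-1}$ and the projectors have a $\Gamma_{I_t}$-invariant joint law. We analyze an invariant object by fixing it and applying an independent Haar-distributed element of the group.

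**Lemma 1.** Let $\zeta$ be uniform on the unit sphere of a $d$-dimensional subspace $E\subset\mathbb R^n$. Let $B$ be symmetric, with compression $B_E$ to $E$. For $t\ge1$, with probability at least $1-Ce^{-t}$,

$$\Big|\zeta^TB\zeta-\frac{\operatorname{tr}B_E}d\Big|\le\frac Cd\big(\|B\|_F\sqrt t+\|B\|t\big). \tag{3}$$

In particular, for a fixed vector $b$ and a fixed projector $P$ of rank $K\ge L$, w.h.p.

$$|\langle b,\zeta\rangle|\le C\|b\|\sqrt{L/d},\qquad \|P\zeta\|\le C\sqrt{K/d}.$$

If $K\ge L$, then w.h.p. (3) holds with $t=CK$ for all unit vectors of a uniformly random subspace of $E$ of dimension at most $K$.

**Proof of Lemma 1.** Write $\zeta=Z/\|Z\|$ with $Z$ Gaussian in $E$. Diagonalize $B_E-(\operatorname{tr}B_E/d)I$ and apply Bernstein's inequality. Use $\|Z\|^2\ge d/2$, which fails with probability at most $e^{-d/16}$. For $t\ge d/16$, (3) is trivial. The next two claims are the cases $B=bb^T$ and $B=P$. The last follows from a $1/4$-net with at most $9^K$ points. $\square$

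### 3.1. The Spectral Subspaces

Let $G(\eta)=(\mathcal H-i\eta)^{-1}$, and let $G_{xx}(\eta)$ be its quadratic form at $(x,0)$.

**Lemma 2.** Let $c_*$ be a sufficiently small constant. Suppose that either

- (i) $\max\{|\varepsilon|,\varepsilon_*\}\le\upsilon\le c_*$ and $\eta=\upsilon^2$; or
- (ii) $\varepsilon_*\le\varepsilon\le c_*$, $\;3\sqrt{L^3/(n\varepsilon)}\le\upsilon\le\varepsilon$ and $\eta=\varepsilon\upsilon/4$.

Then w.h.p.

$$c/\upsilon\le\operatorname{Im}G_{xx}(\eta)\le C/\upsilon,\qquad \operatorname{Im}\operatorname{tr}G(\eta)\le Cn\upsilon .$$

**Proof of Lemma 2.** In both cases $\eta\le c_*\upsilon$, $N\eta\upsilon\ge L^3$ and $\upsilon\ge\sqrt{L^3/n}$.

*Step 1: a scalar function.* We have $d_i>-1$ and $\sum_id_i=0$. The second and third moments of $g_i^2-1$ are $2$ and $8$. W.h.p., $|\phi^2-1|\le C\sqrt{L/n}$. Truncation at $g_i^2\le CL$ and Hoeffding's inequality also give

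$$\frac1N\sum d_i^2=1+\varepsilon+o(\varepsilon_*),\qquad \frac1N\sum d_i^3=4(1+\varepsilon)+o(1),\qquad \frac1N\sum d_i^4\le C.$$

Condition on such a vector $g$, and define

$$F(w)=\frac1N\sum_i\frac{d_i^2}{1+wd_i},\qquad \Psi(w)=\frac1{1-w}-F(w).$$

On the half-disc $\operatorname{Re}w\ge0$, $|w|\le2c_*$, we have $|1+wd_i|\ge1/2$, so $|\Psi''|\le C$. Therefore $\Psi(0)=-\varepsilon+o(\varepsilon_*)$, and $|\Psi'-5|\le0.01$ on the half-disc.

In case (i), take $w=(1+i)\upsilon$. Then $|\Psi(w)+\varepsilon-5w|\le0.02\upsilon$. In case (ii), $\Psi$ has a real zero $w_0\in[\varepsilon/6,\varepsilon/4]$, and we take $w=w_0+i\upsilon$. Then $|\Psi(w)-5i\upsilon|\le0.01\upsilon$. Both choices give

$$\operatorname{Im}\Psi(w)\ge4\upsilon,\quad |\Psi(w)|\le9\upsilon,\quad \operatorname{Im}(w\Psi(w))\ge3\eta,\quad |w\Psi(w)|\le26\eta. \tag{4}$$

Put $\zeta_1=(1-w+i\eta)^{-1}-wF(w)$ and $\zeta_2=1+i\eta$. Since $|\zeta_1-1-w\Psi(w)|\le2\eta$,

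$$\operatorname{Im}\zeta_j\ge\eta,\qquad|\zeta_j-1|\le28\eta,\qquad j=1,2. \tag{5}$$

*Step 2: the flow.* The restriction of $A/\sqrt N$ to $x^\perp$ is independent of $g$. Realize it as $Y_1$, where the $m\times N$ matrix $Y_t$ has independent Brownian entries of variance $t/N$. Define

$$R=\begin{pmatrix}-z_1(t)I_N&Y_t^T\\Y_t&-\operatorname{diag}(1/d_i)-z_2(t)I_m\end{pmatrix}^{-1},$$

$$h_1=\frac{\operatorname{tr}R_{11}}N,\qquad h_2=\frac{\operatorname{tr}R_{22}}N,\qquad h_3=\hat g^TR\hat g,\qquad \hat g=\frac{(0,g)}{\sqrt N}.$$

Let $\dot z_1=-h_2$ and $\dot z_2=-h_1$, starting from $z_1(0)=(1-w+i\eta)^{-1}$ and $z_2(0)=w$. Using $\sum d_i=0$, we find

$$h_1(0)=w-1-i\eta,\qquad h_2(0)=wF(w),\qquad h_3(0)=-\phi^2(1-w)F(w).$$

All three imaginary parts are at most $C\upsilon$. The first two are at least $\upsilon/2$; for the second, use $wF(w)=w/(1-w)-w\Psi(w)$ and (4). Thus the straight lines $\bar z_j(t)=z_j(0)+t\dot z_j(0)$ satisfy

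$$\bar z_j(1)=\zeta_j,\qquad \operatorname{Im}\bar z_j(t)\ge\eta_t:=\eta+(1-t)\upsilon/2 .$$

Let $\mathcal Y$ be the symmetric matrix with off-diagonal blocks $Y_t^T,Y_t$ and zero diagonal blocks. Let $R_{\rm off}$ be the off-diagonal block part of $R$. Then

$$d\mathcal Y\,R\,d\mathcal Y=\big(\operatorname{diag}(h_2I,h_1I)+R_{\rm off}/N\big)dt.$$

In Itô's formula the first term cancels against the motion of $z_1,z_2$, leaving

$$dR=-R\,d\mathcal Y\,R+N^{-1}RR_{\rm off}R\,dt. \tag{6}$$

Stop the process when some $|h_j(t)-h_j(0)|$ reaches $\upsilon$ or some $|z_j-\bar z_j|$ reaches $\eta/2$. For real $u$,

$$\operatorname{Im}u^TRu=(Ru)^*\operatorname{diag}(\operatorname{Im}z_1\,I,\ \operatorname{Im}z_2\,I)(Ru). \tag{7}$$

Before stopping we therefore have

$$\|R\|\le2/\eta_t,\qquad \|R\|_F^2\le CN\upsilon/\eta_t,\qquad \|R\hat g\|^2\le C\upsilon/\eta_t.$$

By (6), each $h_j$ has drift at most $C\upsilon/(N\eta_t^2)$. The quadratic variation of $h_1$ and $h_2$ grows at rate at most $CN^{-3}\|R\|^2\|R\|_F^2\le C\upsilon/(N^2\eta_t^3)$. That of $h_3$ grows at rate at most $CN^{-1}\|R\hat g\|^4\le C\upsilon^2/(N\eta_t^2)$.

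Integrate using $\upsilon\,dt=-2\,d\eta_t$. Apply the exponential martingale inequality up to time $1$ and up to each of the $O(L)$ times at which $\eta_t$ halves. W.h.p., until stopping,

$$|h_j(t)-h_j(0)|\le\frac{C\sqrt L}{N\eta_t}\quad(j=1,2),\qquad |h_3(t)-h_3(0)|\le\frac C{N\eta}+C\sqrt{\frac{L\upsilon}{N\eta}}.$$

These bounds are at most $C\upsilon/L$. A further integration gives $|z_j-\bar z_j|\le CL^{3/2}/(N\upsilon)\le C\eta/L$. Hence the process reaches time $1$ without stopping.

Now replace $z_j(1)$ by $\zeta_j$. By the resolvent identity and (7), each $u^TRu$ changes by at most $(C/L)\operatorname{Im}u^TRu$. The resulting values therefore satisfy $h_j^*=h_j(0)+O(\upsilon/L)$.

*Step 3: restoring the direction $x$.* Let $G^*$ denote the inverse of $\mathcal H-\operatorname{diag}((\zeta_1-1)I_n,(\zeta_2-1)I_m)$. The Schur complement formula gives

$$-1/G^*_{xx}=\zeta_1+h_3^*=\Psi(w)+O\big(\eta+|\phi^2-1|+\upsilon/L\big).$$

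The error is at most $\upsilon$, so (4) yields $c/\upsilon\le\operatorname{Im}G^*_{xx}\le C/\upsilon$. The matrix $G^*$ differs from the zero-padded inverse of its minor by a rank-one matrix of norm at most $2/\eta$. Hence $\operatorname{Im}\operatorname{tr}G^*\le CN\upsilon+2/\eta\le Cn\upsilon$.

Finally, (5) and the resolvent identity show that $\|G(\eta)u\|$ and $\|G^*u\|$ agree up to constant factors. By the identity (7) for these two matrices, so do the imaginary parts of their quadratic forms. $\square$

**Lemma 3.** There are constants $c_1,c_2,C_1$ with the following properties. Let $P$ project onto $U_K$, where $K\le n$.

- (i) If $\max\{|\varepsilon|,\varepsilon_*\}\le\gamma\le c_2$ and $K\ge C_1n\gamma^3$, then w.h.p. $\|Px\|^2\ge c_1\gamma$.
- (ii) If $\varepsilon_*\le\varepsilon\le c_2$ and $K\ge L^4$, then w.h.p. $\|Px\|^2\ge c_1\varepsilon$.

**Proof of Lemma 3.** Let $\mu$ be the spectral measure of $\mathcal H$ at $(x,0)$. For $B\ge2$,

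$$\mathbf 1_{\{|\lambda|\le B\eta\}}\ge\frac{\eta^2}{\lambda^2+\eta^2}-\frac{2\eta^2}{\lambda^2+B^2\eta^2}.$$

Consequently

$$\mu([-B\eta,B\eta])\ge\eta\operatorname{Im}G_{xx}(\eta)-\frac{2\eta}B\operatorname{Im}G_{xx}(B\eta).$$

The interval contains at most $(1+B^2)\eta\operatorname{Im}\operatorname{tr}G(\eta)$ eigenvalues.

For (i), apply Lemma 2(i) with $\upsilon=\gamma$ and $\upsilon=\sqrt B\gamma$. The mass is at least $(c-CB^{-3/2})\gamma$, and the count is at most $CB^2n\gamma^3$. For (ii), apply Lemma 2(ii) with $\upsilon=3\sqrt{L^3/(n\varepsilon)}$ and with $B$ times this value. The mass is at least $(c-CB^{-2})\varepsilon$, and the count is at most $CB^2L^3$.

Fix $B$ large, and then choose $C_1$ large and $c_2$ small. In both cases the count is at most $K$. Project $(x,0)$ onto the spectral subspace of the interval and normalize. Its first block lies in $U_K$, has norm at most one, and has inner product $\mu([-B\eta,B\eta])^{1/2}$ with $x$. $\square$

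### 3.2. Locating and Amplifying the Signal

**Lemma 4.** Fix $I=I_0$, and put $K=K_0\ge L^4$ and $X=\sum_{i\in I}x_i^4$. Suppose that $nX$ exceeds a sufficiently large constant, and that a number $\theta_0>0$ satisfies

$$\frac{KL^2}{\theta_0^2Xn^{3/2}}+\frac{KL}{\theta_0n}+\frac{K\|x_I\|_\infty^2}{\theta_0Xn}=O(1/L). \tag{8}$$

Outside an event of probability $Cn^{-1/2}$, the inequality $\theta:=\|P_0x\|^2\ge\theta_0$ implies $\langle v^0,x\rangle^2\ge\theta/8$.

**Proof of Lemma 4.** Put $k=K/2$. By (3), w.h.p. both $\|P'x\|^2$ and $\|P''x\|^2$ lie in $[\theta/4,3\theta/4]$. Fix such a pair with $\theta\ge\theta_0$, and rotate it by a Haar element of $\Gamma$. With $a=\|P'x\|$ and $b=\sqrt{1-a^2}$, we can write

$$P'=ww^T+\sum_{j<k}\zeta_j\zeta_j^T,\qquad w=ax+b\omega,$$

where $(\omega,\zeta_1,\dots,\zeta_{k-1})$ is a uniform orthonormal frame in $x^\perp$. Put $x'=bx-a\omega$, so that $x=aw+bx'$ and $P'x'=0$. Also put $\ell_i=\sum_{j<k}\zeta_{j,i}^2$.

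We repeatedly use the following consequences of (8):

$$\frac{KL^2}{n^{3/2}}=o(\theta^2X),\qquad \frac{KL^2}{n^2\theta^2X}\le n^{-1/2}. \tag{9}$$

Lemma 1 gives, w.h.p., $\|\omega\|_\infty^2\le CL/n$ and

$$|D_{ii}|\le C\theta x_i^2+C\sqrt{KL}/n\qquad(i\in I). \tag{10}$$

*Step 1: the signal.* Write $x'^TDx'=\Sigma_1+\Sigma_2$, where

$$\Sigma_1=\sum_Ix_i'^2\Big(w_i^2-\frac1n\Big),\qquad \Sigma_2=\sum_Ix_i'^2\Big(\ell_i-\frac{k-1}n\Big).$$

Expanding and dropping a nonnegative term gives

$$(x_i'w_i)^2\ge a^2b^2x_i^4+(1-6a^2b^2)x_i^2\omega_i^2+2ab(b^2-a^2)(x_i^3\omega_i-x_i\omega_i^3).$$

By Lemma 1, w.h.p.

$$\Big|\sum_Ix_i^2\omega_i^2-\frac{\|x_I\|^2}n\Big|\le\frac{CL\sqrt X}n,\qquad \Big|\sum_Ix_i^3\omega_i\Big|\le CX^{3/4}\sqrt{\frac Ln},$$

and $\|x'_I\|^2\le\|x_I\|^2+a^2+Ca\sqrt{L/n}$.

We also have $|\sum_Ix_i\omega_i^3|\le CL^2n^{-3/2}$ w.h.p. To see this, write $\omega$ as the normalization of $Z-\langle Z,x\rangle x$ with $Z$ Gaussian. Hoeffding's inequality, conditional on the $|Z_i|$, bounds $\sum_Ix_iZ_i^3$ by $CL^2$. The other terms of the cube contribute $O(L^{3/2})$.

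Since $a^2b^2\ge\theta/16$, these estimates and (9) give

$$\Sigma_1\ge\theta X/16-7\theta/n-o(\theta X).$$

Given $\omega$, the mean of $\ell_i$ is $(k-1)(1-x_i^2-\omega_i^2)/(n-2)$. Hence

$$|\mathbb E[\Sigma_2\mid\omega]|\le C(K/n)(X+L/n)=o(\theta X).$$

Let $B=\operatorname{diag}(x_i'^2\mathbf 1_{i\in I})$, so that $\|B\|_F^2\le CLX$. Complete the $\zeta_j$ to a uniform orthonormal basis of $\{x,\omega\}^\perp$. The variables $\zeta_j^TB\zeta_j$ are exchangeable and have constant sum, so their covariances are nonpositive. By (3), $\operatorname{Var}(\Sigma_2\mid\omega)\le CKLX/n^2$. Chebyshev's inequality at level $\theta X/\sqrt L$ and (9) show that $\Sigma_2=o(\theta X)$ outside an event of probability $Cn^{-1/2}$. In particular, $x'^TDx'>0$.

Let $E$ be the orthogonal complement of $x'$ in $\ker P'$, and put $\tau=\operatorname{tr}D_E/(n-k-1)$. Then

$$\operatorname{tr}D_E=(1-k/n)\operatorname{tr}D-\|D\|_F^2-x'^TDx'\le|\operatorname{tr}D|.$$

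Apply (3) to the coordinate projector on $I$ and each vector of the frame. This gives $|\operatorname{tr}D|\le C\theta+CK\sqrt{L/n}$. Since $nX$ is large, we conclude that

$$\sigma:=x'^TDx'-\tau\ge\theta X/20 .$$

*Step 2: the noise.* Given $P'$, the range of $P''$ lies in $\operatorname{span}(x')\oplus V$, where $V$ is a uniform $k$-dimensional subspace of $E$. Let $P_V$ be its projector. Lemma 1 and (10) give

$$E_1:=\|P_VDx'\|\le C\sqrt{\frac Kn}\left(\frac{\sqrt{KL}}n+\theta\sqrt X\Big(\|x_I\|_\infty+\sqrt{L/n}\Big)\right),$$

$$E_2:=\|P_V(D-\tau I)P_V\|\le C\left(\frac{K\sqrt L}{n^{3/2}}+\frac{\theta\sqrt{KX}}n+\frac{\theta K\|x_I\|_\infty^2}n\right).$$

By (8) and (9), $\sqrt\theta E_1+E_2=o(\theta^2X)$.

For a unit vector $u$ in the range of $P''$, put $q(u)=\langle u,x'\rangle=\langle u,x\rangle/b$. The maximum of $q^2$ is $q_*^2=\|P''x\|^2/b^2\in[\theta/4,3\theta]$. Uniformly in $u$,

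$$|u^TDu-\tau-\sigma q(u)^2|\le2q_*E_1+E_2=o(\sigma q_*^2).$$

The maximizer $v^0$ therefore has $q(v^0)^2\ge q_*^2/2$. Hence $\langle v^0,x\rangle^2\ge\|P''x\|^2/2\ge\theta/8$. $\square$

**Lemma 5.** Fix $I$ with $x_I\ne0$ and $|I|\ge\max\{112s,\sqrt n\}$, and put $\hat x=x_I/\|x_I\|$. Let $P$ be a projector of rank $K\ge L$ with a $\Gamma$-invariant law. Let $v$ be a unit vector such that $(v,P)$ has a $\Gamma_I$-invariant law. Put $a=\langle v,\hat x\rangle$ and $M=|I|a^2$. Then w.h.p.

$$Pf_I(v)=\lambda Px+e,\qquad |\lambda|\ge c\|x_I\|\sqrt M\min\{M/s,1\},\qquad\|e\|\le C\sqrt K, \tag{11}$$

and

$$\|H_s(v_I)-a\hat x\|\le C\sqrt{s\log(e/\nu)/|I|}. \tag{12}$$

**Proof of Lemma 5.** Put $d=|I|$. After a Haar rotation in $\Gamma_I$, we have $v_I=a\hat x+b\omega$. Here $a$ and $b\in[0,1]$ are fixed, and $\omega$ is uniform on the unit sphere of $\mathbb R^I\cap\hat x^\perp$. Inequality (12) follows from (2), (3) and a union bound over supports.

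Couple $\omega$ with a standard Gaussian $Z\in\mathbb R^I$ so that $\|\sqrt d\,\omega-Z\|\le C\sqrt L$ w.h.p. Put $\mu=\sqrt d\,a\hat x$ and $u=\mu+bZ$, so that $\|\mu\|^2=M$. The map $\Phi(u)=(d^{-1}\sum\cos u_i)u-\sin u$ is $5$-Lipschitz on the ball of radius $3\sqrt d$. Hence $\|f_I(v)-\Phi(u)\|\le C\sqrt L$.

Let $\kappa=e^{-b^2/2}d^{-1}\sum\cos\mu_i$. Concentration of independent sums gives, w.h.p.,

$$d^{-1}\sum\cos u_i=\kappa+O(\sqrt{L/d}),\qquad \langle\sin u,\hat x\rangle=e^{-b^2/2}\langle\sin\mu,\hat x\rangle+O(\sqrt L),$$

$$\langle u,Z\rangle=bd+O(\sqrt{Ld}),\qquad\langle\sin u,Z\rangle=\kappa bd+O(\sqrt{Ld}).$$

The last mean comes from Gaussian integration by parts. The leading terms cancel in $\langle\Phi(u),Z\rangle$, so

$$\langle f_I(v),\omega\rangle=O(\sqrt L).$$

Likewise $\langle f_I(v),\hat x\rangle=\bar f+O(\sqrt L)$, where $\bar f=0$ if $M=0$, and otherwise

$$\operatorname{sgn}(a)\bar f=\frac{e^{-b^2/2}}{\sqrt M}\Big[\sum\mu_i(\mu_i-\sin\mu_i)-\frac Md\sum(1-\cos\mu_i)\Big].$$

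We have $t(t-\sin t)\ge\min\{t^4,t^2\}/7$. At least half of $M$ lies on the entries with $|\mu_i|\ge1$ or on those with $|\mu_i|<1$, and $\mu$ is $s$-sparse. The first sum is therefore at least $M\min\{M/s,1\}/28$. The subtracted term is at most $(2s/d)M\min\{M/s,1\}$. Since $d\ge112s$, we get $|\bar f|\ge c\sqrt M\min\{M/s,1\}$.

Let $f^\perp$ be the component of $f_I(v)$ orthogonal to $\hat x$ and $\omega$. It is determined by $\omega$, and $\|f_I(v)\|\le2\sqrt d$. Given $\omega$, the rotation is still uniform on $\mathbb R^I\cap\{\hat x,\omega\}^\perp$. Lemma 1 therefore gives $\|Pf^\perp\|\le C\sqrt K$.

Finally, $\hat x-\|x_I\|x$ is a fixed vector in $x^\perp$ of norm at most one. By $\Gamma$-invariance and Lemma 1, w.h.p.

$$\big\|P\hat x-\|x_I\|Px\big\|\le C\sqrt{K/n}. \tag{13}$$

Adding the three components of $f_I(v)$ proves (11) with $\lambda=\bar f\|x_I\|$. $\square$

The next lemma is one step of the truncated power method; compare [5].

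**Lemma 6.** For each constant $\lambda_0>0$ there is $C_2$ such that the following holds w.h.p. Every $s$-sparse unit vector $u$ with $\langle u,x\rangle^2\ge C_2\nu\log(e/\nu)$ produces a starting point $x^0$ within distance $\lambda_0$ of $x$ or $-x$.

**Proof of Lemma 6.** W.h.p.,

$$\kappa:=\frac1m\sum(\chi_i-\bar\chi)g_i^2=\operatorname{Cov}(\min\{|g_1|,1\},g_1^2)+o(1)\ge c.$$

Condition on $g$. For fixed unit vectors $u,u'$, the variable $u'^T(W-\kappa xx^T)u$ is centered, because the weights sum to zero. It is a Gaussian of variance $O(1/m)$ plus an average of independent subexponential variables. Bernstein's inequality and a net bound it by $C\sqrt{\nu\log(e/\nu)}$ for all $2s$-sparse unit $u,u'$. By (2),

$$\|H_s(Wu)-\kappa\langle u,x\rangle x\|\le C\sqrt{\nu\log(e/\nu)}.$$

Normalize and use $\phi=1+o(1)$. $\square$

### 3.3. Finite Termination

The following local result is of the type proved in [1,2]. We include a proof because we need a single event that covers all starting points.

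**Lemma 7.** There is a constant $\lambda_0>0$ such that, if $\nu$ is below a small constant, the following holds with probability at least $1-C/n$. From every $s$-sparse $x^0=x^1$ with $\|x^0-x\|\le\lambda_0$, the iteration reaches $x$ in $O(\log(n/x_{\min}))$ steps. The same holds for $-x$.

**Proof of Lemma 7.** Put $\bar A=A/\sqrt m$ and fix a small constant $\kappa$. Gaussian singular value bounds and union bounds give three properties w.h.p.:

- $\bar A$ has restricted isometry constant at most $0.01$ at order $3s$.
- Every submatrix of $\bar A$ with at most $2\kappa m$ rows and $2s$ columns has norm at most $C\sqrt{\kappa\log(e/\kappa)}+C\sqrt{\nu\log(e/\nu)}\le0.005$.
- At most $\kappa m$ indices have $|g_i|\le\kappa$.

Take $\lambda_0=\kappa^2$. Suppose that $\Delta=\max\{\|x^k-x\|,\|x^{k-1}-x\|\}\le\lambda_0$, and put $r=(y^{k+1}-Ax)/\sqrt m$. A wrong sign at $i$ forces $|g_i|\le|\langle a_i,x^k-x\rangle|$. The right side exceeds $\kappa$ for at most $1.01m\lambda_0^2/\kappa^2\le\kappa m$ indices. There are thus at most $2\kappa m$ wrong signs, and $\|r\|\le0.01\Delta$.

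Let $S\supset\operatorname{supp}x$ have size $s$, and put $S'=S^{k+1}$. We have

$$u^k-x=(I-\alpha\bar A^T\bar A)(x^k-x)+\alpha\bar A^Tr+\beta(x^k-x^{k-1}).$$

The choice of $S'$ then gives

$$\|x_{S\setminus S'}\|\le\sqrt2\,\|(u^k-x)_{S\triangle S'}\|\le0.75\Delta.$$

The least-squares step gives

$$0.994\,\|x^{k+1}-x\|\le1.005\,\|x_{S\setminus S'}\|+\|r\|. \tag{14}$$

Hence $\|x^{k+1}-x\|\le0.8\Delta$, and the errors decay geometrically.

With probability at least $1-1/n$, every $y_i/\sqrt m$ is at least $n^{-3}$. Once $\Delta<\min\{x_{\min},n^{-3}\}$, both $r$ and $x_{S\setminus S'}$ must vanish. Then (14) gives $x^{k+1}=x$. $\square$

**Theorem 1.** (Exact recovery.) There are absolute constants $c,C>0$ with the following property. Let $x\ne0$ be a fixed $s$-sparse vector, observed through (1) with $m=(1+\varepsilon)n/2$ standard Gaussian sensing vectors. Suppose that either

- (a) $\varepsilon_*\le\varepsilon\le1$ and $s\le cn\sqrt\varepsilon$; or
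- (b) $-1/2\le\varepsilon<\varepsilon_*$ and $s\le\dfrac{\sqrt n}{\max\{|\varepsilon|,\varepsilon_*\}\log^3n}$.

Then, with probability at least $1-Cn^{-1/2}$, Algorithm 1 outputs $x$ or $-x$ after $O(\log(n\|x\|/x_{\min}))$ rounds of the iteration. The initialization uses $O(\log n)$ symmetric eigendecompositions and polynomially many elementary real operations. Each round has polynomial cost.

**Proof of Theorem 1.** Fix the constants of Lemmas 3, 7 and 6. Next choose $\varepsilon_0$ small, and then $c$ small. After any discarding, both cases give

$$\nu\le c_0\sqrt{\gamma_0},$$

where $c_0$ is as small as we wish. In case (b) this follows from $\gamma_0^{3/2}\ge n^{-1/2}$.

Any $m\ge2s$ generic real measurements determine every $s$-sparse vector up to sign [21, Theorem 2.1]. Thus any output is almost surely correct. By Lemmas 6 and 7, it suffices to find a listed vector with

$$\langle u,x\rangle^2\ge C_2\nu\log(e/\nu). \tag{15}$$

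A coordinate vector satisfies (15) unless

$$\|x\|_\infty^2<C_2\nu\log(e/\nu), \tag{16}$$

which we now assume. Since $\|x\|_\infty^2\ge1/s$, it follows that $s\ge c\sqrt{n/L}$. In case (b) this forces $\gamma_0\le CL^{-5/2}$. In both cases, therefore, $\gamma_t\le\max\{\varepsilon_0,2\sqrt\nu\}$ and $K_t\le n$ for $t\le T$. Lemma 3 gives, w.h.p.,

$$\|P_tx\|^2\ge c_1\gamma_t,\qquad K_t\le Cn\gamma_t^3\qquad(0\le t\le T).$$

*The blocks.* Since $\gamma_0\ge\nu^2$, we have $T\le C\log(1/\nu)$ and $p_{T+1}\ge c/\log^2(1/\nu)$. Call a choice of blocks good if $|I_t|\ge p_tn/2$ and $\|x_{I_t}\|^2\ge p_t/2$ for all $t\le T+1$. By Chebyshev's inequality and (16), a trial fails to be good with probability at most

$$8(T+2)\|x\|_\infty^2/p_{T+1}\le C\nu\log^4(1/\nu)\le1/2.$$

Some trial is good with probability at least $1-1/n$. Condition on the blocks of the first good trial, which are independent of all Gaussian vectors. They meet the size requirement of Lemma 5. We prove by induction that

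$$\langle v^t,x\rangle^2\ge c_1\gamma_t/8\qquad(0\le t\le T). \tag{17}$$

*The first vector.* Apply Lemma 4 with $\theta_0=c_1\gamma_0$. We have $X\ge\|x_{I_0}\|^4/s\ge1/(16s)$, so $nX$ is large.

In case (a), use $K_0\le2L^4$ and $\|x_{I_0}\|_\infty^2\le\sqrt X$. Up to constants, the three terms of (8) are at most

$$\frac{L^6}{\sqrt{n\varepsilon^3}},\qquad\frac{L^5}{n\varepsilon},\qquad\frac{L^4}{\varepsilon\sqrt n}.$$

In case (b), use $K_0\le Cn\gamma_0^3$ and (16). The corresponding bounds are

$$\frac{L^2\gamma_0s}{\sqrt n},\qquad\gamma_0^2L,\qquad\frac{L\gamma_0^2s^2}n.$$

All six quantities are $O(1/L)$, so (17) holds for $t=0$.

*The induction step.* Let $1\le t\le T+1$, and assume (17) at $t-1$. Write $I=I_t$, $p=p_t$ and $\gamma=\gamma_{t-1}$. Since $v^{t-1}$ lies in the range of $P_{t-1}$, inequality (13) gives

$$|a|=|\langle v^{t-1},\hat x\rangle|\ge c\sqrt{p\gamma}-C\gamma^{3/2}\ge c'\sqrt{p\gamma}. \tag{18}$$

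For the last step, either $T=0$, in which case $p=1/8$ and $\gamma\le\varepsilon_0$, or else $\gamma\le2\sqrt\nu$.

Suppose that $t\le T$. Then $\gamma<\sqrt\nu$, and $M\ge cp^2\gamma n$ in Lemma 5. By (11),

$$\frac{|\lambda|\,\|P_tx\|}{\|e\|}\ge c\min\Big\{\frac{p^{7/2}\sqrt\gamma}\nu,\ \frac{p^{3/2}}{\sqrt\gamma}\Big\}\ge c\min\Big\{\frac{2^{t/2}}{c_0(t+1)^7},\ \frac{\nu^{-1/4}}{\log^3(1/\nu)}\Big\}.$$

For small $c_0$ this is at least $3$, uniformly in $t$. Hence $|\langle v^t,x\rangle|=|\langle v^t,P_tx\rangle|\ge\|P_tx\|/2$, which proves (17).

*The last block.* For $t=T+1$, (18) gives $a^2\ge cp\sqrt\nu$. The error in (12) is at most $C\sqrt{\nu\log(e/\nu)/p}\le|a|/3$. The vector $u$ from Step 5 is supported in $I$ and has $|\langle u,\hat x\rangle|\ge1/2$. Thus $\langle u,x\rangle^2\ge p/8$, which implies (15). Adding the failure probabilities completes the proof. $\square$

## 4. Phase Transition

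Theorem 1 has the following consequences in the coordinates of [1].

**Corollary 1.** In the noiseless real Gaussian model, Algorithm 1 recovers each fixed $s$-sparse signal with probability tending to one in both of the following cases:

- (i) $m/n=\delta\in(1/2,1]$ is fixed and $s/m\le c\sqrt{2\delta-1}$;
- (ii) $m=\lfloor n/2\rfloor$ and $s\le n^{5/6}/\log^8n$.

To examine $\delta<1/2$, we use the signal model from the experiments of [1], normalized to unit length. Under $\mathbb P$, the support of $x$ is a uniform $s$-subset, its nonzero part is uniform on the unit sphere, and $y=|Ax|$. Under $\mathbb Q$, $A$ and $y$ have the same marginal laws but are independent. The argument below follows the low-degree method [22], as applied to sparse models in [13,23].

**Theorem 2.** (Low-degree bound.) Let $0<\kappa<1$ and $m\le(1-\kappa)n/2$. Let $f(A,y)$ be a polynomial in $A$ of degree at most $\kappa s^2/(4n)$, whose coefficients are arbitrary square-integrable functions of $y$. Then

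$$(\mathbb E_{\mathbb P}f)^2\le\frac2\kappa\,\mathbb E_{\mathbb Q}f^2 .$$

**Proof of Theorem 2.** Expand $f$ in the orthonormal Hermite polynomials of the rows. For a multi-index $\mathbf k$,

$$\mathbb E[h_{\mathbf k}(a_i)\mid x,g_i]=\sqrt{|\mathbf k|!/\mathbf k!}\;x^{\mathbf k}\,h_{|\mathbf k|}(g_i).$$

Averaging over the sign of $g_i$ removes the odd degrees. In even degrees, $h_{|\mathbf k|}(y_i)$ has second moment one. Moreover, $y$ is independent of $x$. Let $x'$ be an independent copy of $x$, and put $\lambda=s^2/n$. The Cauchy–Schwarz inequality and the multinomial theorem give

$$(\mathbb E_{\mathbb P}f)^2\le\mathbb E_{\mathbb Q}f^2\sum_{0\le j\le\kappa\lambda/8}\binom{m+j-1}j\,\mathbb E\langle x,x'\rangle^{2j}. \tag{19}$$

Let $J$ be the size of the intersection of the two supports. Its $l$-th factorial moment is at most $\lambda^l$. The number of partitions of $j$ objects into $l$ classes is at most $\binom jlj^{j-l}$. Hence $\mathbb EJ^j\le(\lambda+j)^j$.

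Write the nonzero parts of $x$ and $x'$ as normalized Gaussian vectors. Their norms are independent of their directions and have $2j$-th moments at least $s^j$. Therefore

$$\mathbb E\langle x,x'\rangle^{2j}\le\frac{(2j-1)!!}{s^{2j}}\,\mathbb E\prod_{l<j}(J+2l)\le\frac{(2j-1)!!}{s^{2j}}(\lambda+2j)^j .$$

The last step uses $\prod_{l<j}(J+2l)\le(J+j)^j$ and Minkowski's inequality. Since $(2j-1)!!\le2^jj!$ and $\lambda\le n$, the $j$-th term of (19) is at most

$$\Big[\frac{2(m+j)}n\Big(1+\frac{2j}\lambda\Big)\Big]^j\le\Big[\Big(1-\frac{3\kappa}4\Big)\Big(1+\frac\kappa4\Big)\Big]^j\le\Big(1-\frac\kappa2\Big)^j.$$

Summing the geometric series proves the theorem. $\square$

For $s<m$, an exact recovery algorithm distinguishes $\mathbb P$ from $\mathbb Q$, because (1) almost surely has no solution under $\mathbb Q$. For fixed $\delta<1/2$ and $s\ge n^{1/2+c}$, Theorem 2 shows that no polynomial of degree $o(n^{2c})$ separates the two laws by an unbounded number of standard deviations. This supports the prediction of [9] that polynomial-time phase transition curves vanish on $\delta<1/2$. It is not a lower bound for all algorithms, and lattice methods are known to evade such bounds in some noiseless problems [7,8].

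## 5. Conclusions

For noiseless real Gaussian measurements, a multiscale spectral initialization lets SPR-HBHTP recover sparsity $cn\sqrt\varepsilon$ above the critical window around $m=n/2$. Up to logarithmic factors, it recovers sparsity $n^{5/6}$ inside the window and $\sqrt n/|\varepsilon|$ below it. A low-degree bound indicates that, at any fixed ratio below $1/2$, the order $\sqrt n$ cannot be improved polynomially.

We have not proved matching lower bounds as $\varepsilon\to0$. The analysis also does not cover the original initialization of [1] or the larger parameters used in its experiments. These questions, and the extension to noisy or complex data, remain open.
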